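\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\BC}{\mathbb{C}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\GCd}{\Gamma(\mathbb{C}^d)}
\newcommand{\TC}{\mathscr{T}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}

\title[Why do the definitions of a Gaussian channel agree?]
{Why do the definitions of a Gaussian channel agree?\\
A short proof by Liouville's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

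\begin{document}

\begin{abstract}
A Gaussian channel on finitely many bosonic modes can be defined by the states it preserves, by its action on means and covariances, by its action on Weyl operators, or by a Gaussian unitary dilation. Devendra, John and Sumesh collected these definitions in one equivalence theorem. We give a short, self-contained proof of that theorem. Its difficult part is that a channel preserving Gaussian states acts affinely on their parameters. We obtain this from Liouville's theorem, by allowing the mean of a coherent state to be complex. Only coherent inputs are used, so we also find that a channel is Gaussian as soon as it sends every coherent state to a Gaussian state. The dilation is then read off from a square root of one positive matrix.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Loss, amplification and thermal noise in continuous-variable quantum systems are all modelled by Gaussian channels \cite{HW01,Ser17}. These channels have several descriptions, and applications pass freely between them. Devendra, John and Sumesh \cite[Theorem 3.1]{DJS25} proved that five such descriptions are equivalent, and that the resulting parameters satisfy $Y+i(J-X^TJX)\geq0$. The purpose of this article is to give a simpler proof of that result, which is the main theorem of their paper.

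The theorem has three nontrivial parts. The first and hardest is that a channel preserving Gaussian states acts affinely on means and covariances. Following work of Fannes \cite{Fan76} on automorphisms and of Giedke and Cirac \cite{GC02} on Gaussian operations, this was proved by De Palma, Mari, Giovannetti and Holevo \cite{DMGH15}. Their proof, the shortest earlier one known to us, derives a heat equation for the output as a function of the input mean and covariance. In \cite{DJS25} this part is quoted from Poletti \cite{Pol22}. The second part is the matrix inequality, which goes back to \cite{DVV77} and is quoted in \cite{DJS25} from \cite{Par22}. The third is the dilation, constructed in \cite{CEGH08,CEGH11,DJS25} from normal forms of matrices.

We prove all three parts directly. For the first, we feed the channel a coherent state of mean $m$, and denote by $a(m)$ and $b(m)$ the mean and variance of a fixed output quadrature. Both extend to entire functions of $m$. Boundedness of the channel then gives
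\[
 t\im a(\zeta)-\tfrac12t^2\re b(\zeta)\leq c\,(1+\|\zeta\|^2)
 \qquad\text{for all real $t$ and all complex $\zeta$.}
\]
Hence $\re b\geq 0$, so $b$ is constant. It follows that $\im a$ grows at most linearly, so $a$ is affine. No differential equation appears, no continuity of $a$ or $b$ has to be established beforehand, and the input covariance is never varied. The last feature gives a sixth equivalent condition, in which only coherent states are tested. We are not aware of an earlier statement of it for channels; for unitaries, a related almost-everywhere statement is given by Zhao and Zhuang \cite[Theorem 4]{ZZ26}.

The article has the following plan. Section \ref{sec:prelim} fixes the notation and lists the textbook facts that we use. Section \ref{sec:channels} contains the whole proof, with the key step in Lemma \ref{lem:liouville}. Section \ref{sec:conclusion} concludes, and Appendix \ref{app} compares the argument with earlier ones and records the origin of its ingredients.

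\section{Preliminaries}\label{sec:prelim}

Inner products are conjugate linear in the first variable. We write $\TC(\mathcal H)$ for the trace-class operators on $\mathcal H$, $\|\cdot\|_1$ for the trace norm, and $\tr_2$ for the partial trace over the second tensor factor. A \emph{state} is a positive operator of trace one. By the \emph{identity principle} we mean the following fact: a holomorphic function on $\BC^n$, or on a ball of $\BC^n$ centred at $0$, is zero if it vanishes at the real points. (All its Taylor coefficients at $0$ then vanish.)

\subsection{Symplectic Transformations}

We identify $x+iy\in\BC^d$ with $(x,y)\in\BR^{2d}$, and treat direct sums summand by summand. Then
\[
 \re\ip{z}{z'}=z^Tz',\qquad \im\ip{z}{z'}=z^TJz',\qquad
 J=\begin{bmatrix}0&I_d\\-I_d&0\end{bmatrix}.
\]
A real linear map of $\BC^d$ into itself is \emph{symplectic} if it preserves $\im\ip{\cdot}{\cdot}$. Since a partial symplectic basis can always be completed \cite[Theorem 1.15]{Gos06}, we have:
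\begin{enumerate}[label=(F\arabic*),series=facts]
\item\label{F:ext} If a real linear map $V:\BC^d\to\BC^d\oplus\BC^{d'}$ preserves $\im\ip{\cdot}{\cdot}$, then $Vz=L(z\oplus0)$ for some symplectic transformation $L$ of $\BC^d\oplus\BC^{d'}$.
\end{enumerate}

\subsection{Weyl Operators and Bogoliubov Unitaries}

The symmetric Fock space $\GCd$ contains the exponential vectors $e(u)=\bigoplus_{k\geq0}u^{\otimes k}/\sqrt{k!}$, $u\in\BC^d$. They span a dense subspace, depend holomorphically on $u$, and satisfy $\ip{e(v)}{e(u)}=e^{\ip vu}$. The Weyl unitaries are defined by
\[
 W(z)e(u)=\exp\{-\tfrac12\|z\|^2-\ip zu\}\,e(u+z).
\]
They are strongly continuous in $z$, and $W(z\oplus z')=W(z)\otimes W(z')$ on $\Gamma(\BC^{d+d'})=\GCd\otimes\Gamma(\BC^{d'})$. They obey the commutation relations
\begin{equation}\label{eq:ccr}
 W(z)^\dagger W(z')=e^{iz^TJz'}\,W(z'-z),\qquad
 W(u)^\dagger W(z)W(u)=e^{2iu^TJz}\,W(z).
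\end{equation}
We need two more standard facts; see \cite[Chapter 2]{Par92} and \cite[Chapter 5]{Hol11}.
\begin{enumerate}[label=(F\arabic*),resume=facts]
\item\label{F:bog} For each symplectic $L$ there is a unitary $\Gamma(L)$ with $\Gamma(L)W(z)\Gamma(L)^\dagger=W(Lz)$ for all $z$.
\item\label{F:inj} A trace-class operator $\varrho$ is determined by its \emph{characteristic function} $\widehat\varrho(z)=\tr(\varrho W(z))$.
\end{enumerate}
For $w\in\BR^{2d}$ and symplectic $L$, put $U_{w,L}:=W(-\tfrac12Jw)\Gamma(L^{-1})$. By \eqref{eq:ccr} and \ref{F:bog},
\begin{equation}\label{eq:UwL}
 U_{w,L}^\dagger W(z)U_{w,L}=e^{-iw^Tz}\,W(Lz).
\end{equation}

\subsection{Gaussian States}

\begin{defn}
A state $\rho$ on $\GCd$ is \emph{Gaussian}, written $\rho=\rho_{(m,S)}$, if
\[
 \widehat\rho(z)=\exp\{-im^Tz-\tfrac12z^TSz\},\qquad z\in\BR^{2d},
\]
for some $m\in\BR^{2d}$ and some real symmetric matrix $S$. A unitary $U$ is \emph{Gaussian} if $U\rho U^\dagger$ is Gaussian whenever $\rho$ is a Gaussian state.
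\end{defn}

The mean $m$ and the covariance $S$ are determined by $\rho$. The characteristic functions show at once that tensor products and partial traces of Gaussian states are Gaussian. By \eqref{eq:UwL}, each $U_{w,L}$ is a Gaussian unitary. The vacuum $|e(0)\rangle\langle e(0)|$ is $\rho_{(0,I)}$. Its displacements are the \emph{coherent states}: by \eqref{eq:ccr},
\begin{equation}\label{eq:coherent}
 \rho_{(m,I)}=W(u)\rho_{(0,I)}W(u)^\dagger=e^{-\|u\|^2}|e(u)\rangle\langle e(u)|,
 \qquad u=-\tfrac12Jm.
\end{equation}
For $m=(p,q)$ with $p,q\in\BR^d$, this vector $u$ is $\frac12(ip-q)\in\BC^d$.

\section{Gaussian Channels}\label{sec:channels}

A bounded linear map $\Psi$ on $\TC(\GCd)$ has a dual $\Psi^*$ on the bounded operators, given by $\tr(\Psi(\varrho)A)=\tr(\varrho\Psi^*(A))$. We call $\Psi$ a \emph{quantum channel} if it preserves the trace and is completely positive, that is,
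\begin{equation}\label{eq:cp}
 \sum_{j,k}C_j^\dagger\,\Psi^*(A_j^\dagger A_k)\,C_k\geq0
\end{equation}
for all finite families of bounded operators $A_j,C_j$.

Throughout, a \emph{triple} $(X,Y,w)$ consists of $X,Y\in M_{2d}(\BR)$ with $Y=Y^T$, and $w\in\BR^{2d}$. With it we associate the function and the Hermitian matrix
\[
 \varphi(z):=\exp\{-iw^Tz-\tfrac12z^TYz\},\qquad M:=Y+i(J-X^TJX).
\]
The proof is organized around the formula
\begin{equation}\label{eq:weyl}
 \Psi^*(W(z))=\varphi(z)\,W(Xz),\qquad\forall\,z\in\BR^{2d}.
\end{equation}

We begin with two lemmas. The first defines coherent states with a complex mean.

\begin{lemma}\label{lem:family}
There are operators $\varrho_\zeta\in\TC(\GCd)$, $\zeta\in\BC^{2d}$, depending continuously on $\zeta$ in trace norm, such that:
\begin{enumerate}[label=(\alph*)]
\item $\varrho_m=\rho_{(m,I)}$ for $m\in\BR^{2d}$, and $\|\varrho_\zeta\|_1=\exp\{\frac12\|\im\zeta\|^2\}$ for all $\zeta$;
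\item for each bounded operator $A$, the function $\zeta\mapsto\tr(\varrho_\zeta A)$ is entire, and it vanishes on $\BR^{2d}$ only if $A=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\zeta=(p,q)$ with $p,q\in\BC^d$, set
\[
 u=\tfrac12(ip-q),\qquad v=\tfrac12(i\bar p-\bar q),\qquad
 \varrho_\zeta=e^{-\ip vu}\,|e(u)\rangle\langle e(v)|.
\]
Continuity is clear. For real $\zeta$ we have $u=v$, and we recover \eqref{eq:coherent}. In general $\|\varrho_\zeta\|_1=\exp\{\frac12\|u-v\|^2\}$ and $u-v=-\im p-i\im q$. This proves (a).

The map $\zeta\mapsto(u,\bar v)$ is a complex linear bijection of $\BC^{2d}$, and $\tr(\varrho_\zeta A)=e^{-\ip vu}\ip{e(v)}{Ae(u)}$ is entire in $(u,\bar v)$. If it vanishes for real $\zeta$, the identity principle gives $\ip{e(v)}{Ae(u)}=0$ for all $u,v$. Hence $A=0$.
\end{proof}

\begin{lemma}\label{lem:liouville}
Let $f:\BC^n\times\BR\to\BC$ be continuous, and entire in its first variable. Suppose that, for some constant $c>0$ and some functions $a,b:\BR^n\to\BR$,
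\begin{align}
 f(m,t)&=\exp\{-ita(m)-\tfrac12t^2b(m)\},&& m\in\BR^n,\ t\in\BR,\label{eq:real}\\
 |f(\zeta,t)|&\leq\exp\{c\,(1+\|\zeta\|^2)\},&& \zeta\in\BC^n,\ t\in\BR.\label{eq:growth}
\end{align}
Then $b$ is constant and $a$ is affine.
\end{lemma}

\begin{proof}
\textsc{Step 1:} \emph{$a$ and $b$ extend to entire functions.} By the identity principle, $f(\cdot,0)=1$. Given a ball $D\subset\BC^n$ centred at $0$, uniform continuity provides $\varepsilon>0$ with $|f-1|<1$ on $D\times[-\varepsilon,\varepsilon]$. On this set the principal logarithm $g=\operatorname{Log}f$ is continuous, and holomorphic in $\zeta$. For real $m\in D$, both $g(m,t)$ and the exponent in \eqref{eq:real} are logarithms of $f(m,t)$ that are continuous in $t$ and vanish at $t=0$. They are therefore equal, which gives
\[
 a(m)=\frac{i\,(g(m,\varepsilon)-g(m,-\varepsilon))}{2\varepsilon},\qquad
 b(m)=-\frac{g(m,\varepsilon)+g(m,-\varepsilon)}{\varepsilon^2}.
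\]
So $a$ and $b$ extend holomorphically to every such ball. The extensions are compatible by the identity principle.

\textsc{Step 2:} \emph{Liouville's theorem.} By the identity principle, \eqref{eq:real} now holds on all of $\BC^n$. Thus \eqref{eq:growth} reads
\begin{equation}\label{eq:key}
 t\im a(\zeta)-\tfrac12t^2\re b(\zeta)\leq c\,(1+\|\zeta\|^2),\qquad\forall\,\zeta\in\BC^n,\ t\in\BR.
\end{equation}
Letting $t\to\infty$ gives $\re b\geq0$. So $e^{-b}$ is a bounded entire function, and $b$ is a constant, necessarily real and nonnegative. Taking $t=\pm(1+\|\zeta\|)$ in \eqref{eq:key} then gives
\[
 |\im a(\zeta)|\leq(c+\tfrac12b)(1+\|\zeta\|).
\]
This forces $a$ to be affine. Indeed, for $k\geq2$ the homogeneous part $a_k$ of degree $k$ of $a$ satisfies
\[
 R^ka_k(\zeta)=\frac i\pi\int_0^{2\pi}\im a(Re^{i\theta}\zeta)\,e^{-ik\theta}\,d\theta=O(R)
 \qquad(R\to\infty),
\]
so $a_k=0$.
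\end{proof}

The next three propositions are the three parts described in the introduction. The first does not require positivity.

\begin{proposition}\label{prop:rigid}
Let $\Psi$ be a bounded linear map on $\TC(\GCd)$ that sends every coherent state to a Gaussian state. Then \eqref{eq:weyl} holds for some triple $(X,Y,w)$.
\end{proposition}

\begin{proof}
Write $\Psi(\varrho_m)=\rho_{(\mu(m),\Sigma(m))}$ for $m\in\BR^{2d}$. Fix $z\in\BR^{2d}$ and set
\[
 f(\zeta,t):=\tr\big(\Psi(\varrho_\zeta)W(tz)\big)=\tr\big(\varrho_\zeta\Psi^*(W(tz))\big).
\]
This function is continuous, because $\Psi(\varrho_\zeta)$ is continuous in trace norm and the unitaries $W(tz)$ are strongly continuous. By Lemma \ref{lem:family} it is entire in $\zeta$ and bounded in modulus by $\|\Psi\|\exp\{\frac12\|\zeta\|^2\}$. It satisfies \eqref{eq:real} with $a(m)=\mu(m)^Tz$ and $b(m)=z^T\Sigma(m)z$.

Lemma \ref{lem:liouville}, applied for every $z$, shows that $\Sigma$ is constant and $\mu$ is affine. Write $\mu(m)=X^Tm+w$ and $Y:=\Sigma-X^TX$. For all real $m$ we then have
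\[
 \tr\big(\varrho_m\Psi^*(W(z))\big)
 =\varphi(z)\exp\{-im^TXz-\tfrac12\|Xz\|^2\}
 =\tr\big(\varrho_m\,\varphi(z)W(Xz)\big),
\]
and \eqref{eq:weyl} follows from Lemma \ref{lem:family}(b).
\end{proof}

\begin{proposition}\label{prop:ineq}
If a quantum channel $\Psi$ satisfies \eqref{eq:weyl} for a triple $(X,Y,w)$, then $M\geq0$.
\end{proposition}

\begin{proof}
Let $T(z):=\varphi(z)W(Xz)$, which is invertible. From \eqref{eq:ccr} and $\varphi(z'-z)=\overline{\varphi(z)}\varphi(z')e^{z^TYz'}$ we obtain
\[
 \Psi^*\big(W(z)^\dagger W(z')\big)=e^{z^TMz'}\,T(z)^\dagger T(z').
\]
For scalars $c_j$, the choice $A_j=W(z_j)$, $C_j=c_jT(z_j)^{-1}$ turns \eqref{eq:cp} into $\sum_{j,k}\bar c_jc_k\exp\{z_j^TMz_k\}\geq0$. Let $z_1,\dots,z_{2d}$ be $t$ times the standard basis of $\BR^{2d}$, let $c_1,\dots,c_{2d}\in\BC$ be arbitrary, and take $z_0=0$, $c_0=-\sum_{j\geq1}c_j$. The inequality becomes
\[
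 \sum_{j,k=1}^{2d}\bar c_jc_k\big(e^{t^2M_{jk}}-1\big)\geq0 .
\]
Divide by $t^2$ and let $t\to0$.
\end{proof}

\begin{proposition}\label{prop:dilation}
Let $(X,Y,w)$ be a triple with $M\geq0$. Then there is a Gaussian unitary $U$ on $\GCd\otimes\Gamma(\BC^{2d})$ such that, for every $\varrho\in\TC(\GCd)$, the operator $\tr_2\big(U(\varrho\otimes\rho_{(0,I)})U^\dagger\big)$ has characteristic function $\varphi(z)\widehat\varrho(Xz)$.
\end{proposition}

\begin{proof}
Let $B=M^{1/2}$, a complex $2d\times2d$ matrix. Applying it to real column vectors gives a real linear map $B:\BR^{2d}\to\BC^{2d}$ with $\ip{Bz}{Bz'}=z^TMz'$. In particular,
\[
 \|Bz\|^2=z^TYz,\qquad \im\ip{Bz}{Bz'}=z^TJz'-(Xz)^TJ(Xz').
\]
The second identity says that $z\mapsto Xz\oplus Bz\in\BC^d\oplus\BC^{2d}$ preserves $\im\ip{\cdot}{\cdot}$. By \ref{F:ext}, there is a symplectic $L$ with $L(z\oplus0)=Xz\oplus Bz$. For the Gaussian unitary $U:=U_{w\oplus0,L}$, equation \eqref{eq:UwL} gives
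\[
 U^\dagger(W(z)\otimes I)U=e^{-iw^Tz}\,W(Xz)\otimes W(Bz).
\]
The trace of this operator against $\varrho\otimes\rho_{(0,I)}$ is $e^{-iw^Tz}\,\widehat\varrho(Xz)\,e^{-\|Bz\|^2/2}=\varphi(z)\widehat\varrho(Xz)$.
\end{proof}

The main theorem now follows quickly. Conditions (i)--(v) are those of \cite[Theorem 3.1]{DJS25}, and (vi) is the additional one.

\begin{theorem}\label{thm:main}
For a quantum channel $\Psi$ on $\TC(\GCd)$, the following conditions are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The image under $\Psi$ of every Gaussian state is Gaussian.
\item For some triple $(X,Y,w)$, every Gaussian state satisfies
\[
 \Psi(\rho_{(m,S)})=\rho_{(X^Tm+w,\;X^TSX+Y)}.
\]
\item For some triple $(X,Y,w)$ and all $z\in\BR^{2d}$,
\[
 \Psi^*(W(z))=\exp\{-iw^Tz-\tfrac12z^TYz\}\,W(Xz).
\]
\item For some $d'\geq1$ and some Gaussian unitary $U$ on $\GCd\otimes\Gamma(\BC^{d'})$,
\[
 \Psi(\varrho)=\tr_2\big(U(\varrho\otimes\rho_{(0,I_{2d'})})U^\dagger\big),\qquad\forall\,\varrho\in\TC(\GCd).
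\]
\item For every integer $k\geq0$, the channel $\mathrm{id}_{\TC(\Gamma(\BC^k))}\otimes\Psi$ sends Gaussian states on $\Gamma(\BC^k\oplus\BC^d)$ to Gaussian states. Here $\Gamma(\BC^0)=\BC$.
\item The image under $\Psi$ of every coherent state is Gaussian.
\end{enumerate}
When they hold, the triples in (ii) and (iii) are unique and equal. They satisfy $Y+i(J-X^TJX)\geq0$ and $Y\geq0$, and one can take $d'=2d$ in (iv).
\end{theorem}

\begin{proof}
$(i)\Rightarrow(vi)$ is trivial, and $(vi)\Rightarrow(iii)$ is Proposition \ref{prop:rigid}.

$(iii)\Rightarrow(ii),(v)$. Let $\sigma$ be a Gaussian state on $\Gamma(\BC^k\oplus\BC^d)$. The characteristic function of the state $(\mathrm{id}\otimes\Psi)(\sigma)$ at $y\oplus z$ is
\[
 \tr\big(\sigma\,(W(y)\otimes\Psi^*(W(z)))\big)=\varphi(z)\,\widehat\sigma(y\oplus Xz),
\]
which is of Gaussian form. This proves (v). The case $k=0$ is (ii), with the same triple.

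$(iii)\Rightarrow(iv)$. Proposition \ref{prop:ineq} gives $M\geq0$, so Proposition \ref{prop:dilation} provides a Gaussian unitary $U$. Both sides of the equation in (iv) then have characteristic function $\varphi(z)\widehat\varrho(Xz)$, and they are equal by \ref{F:inj}.

$(ii),(iv),(v)\Rightarrow(i)$. Each of (ii) and (v) contains (i). The map in (iv) consists of tensoring with the vacuum, conjugating by a Gaussian unitary and taking a partial trace. Each of these preserves Gaussian states.

Finally, at most one triple satisfies (ii), as one sees by taking $S=I$ and varying $m$. Every triple satisfying (iii) satisfies (ii), so the two are unique and equal. Proposition \ref{prop:ineq} gives $M\geq0$, and hence $Y=\frac12(M+\overline M)\geq0$.
\end{proof}

\begin{rmk}
Our convention $Y=Y^T$ is no restriction. It is automatic in (ii), while (iii) involves only the symmetric part of $Y$. The matrix inequality refers to this symmetric choice.
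\end{rmk}

\begin{rmk}
The proof of Proposition \ref{prop:dilation} works for any complex $d'\times2d$ matrix $B$ with $B^\dagger B=M$. One can therefore take $d'=\max\{1,\rank M\}$ in (iv). The number $\rank M$ is the minimal number of modes of a pure Gaussian environment found in \cite{CEGH11}.
\end{rmk}

The classification of Gaussian unitaries \cite{Par13}, which is an input to the proof in \cite{DJS25}, was not used above. It is now a consequence.

\begin{corollary}
Every Gaussian unitary $U$ on $\GCd$ has the form $\lambda W(u)\Gamma(L)$, with $|\lambda|=1$, $u\in\BC^d$ and $L$ symplectic.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} to $\varrho\mapsto U\varrho U^\dagger$. Since $U^\dagger W(z)U=\varphi(z)W(Xz)$ is unitary for every $z$, we have $Y=0$. Then $M\geq0$ has zero diagonal, so $M=0$ and $X$ is symplectic. By \eqref{eq:UwL} and \ref{F:inj}, $U$ and $U_{w,X}$ induce the same map on trace-class operators. They therefore differ by a phase.
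\end{proof}

\section{Conclusion}\label{sec:conclusion}

For finitely many modes, the equivalence of the definitions of a Gaussian channel rests on three elementary observations. Liouville's theorem, applied to \eqref{eq:key}, gives the action on Weyl operators. Complete positivity, tested on Weyl operators near the identity, gives $M\geq0$. The square root of $M$ gives the coupling to the environment. The first observation needs only a bounded linear map that sends coherent states to Gaussian states. It therefore also covers Gaussian-preserving positive maps, such as the transposition, that are not channels.

\appendix

\section{Comparison with Earlier Proofs}\label{app}

\emph{The affine form.} The proof of \cite[Theorem III.1 and Remark 1]{DMGH15} has five stages:
\begin{enumerate}
\item the output mean and covariance are shown to be continuous in the input parameters;
\item Gaussian states are written as operator-valued Gaussian averages of other Gaussian states;
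\item this yields a heat equation with the covariance matrix as time, and smoothness of its solution;
\item powers of $z$ are compared, and the resulting differential equations are integrated;
\item the formula is extended by density of the span of the Gaussian states.
\end{enumerate}
The route in \cite{DJS25} quotes \cite[Theorem 4.1]{Pol22}, verifies its continuity hypothesis by means of the Wigner isomorphism and a convergence theorem for trace-class operators, and quotes a density theorem from \cite{FV75}. Here the first four stages are replaced by Lemma \ref{lem:liouville}, and the last by the identity principle in Lemma \ref{lem:family}(b).

With \cite{DMGH15} we share the idea of exploiting that the exponent of the output characteristic function is only quadratic in $z$. Analytic continuation of coherent-state expectations is due to Bargmann and Berezin \cite{Bar61,Ber72}. Growth bounds on entire functions are a classical way to characterize Gaussians, as in the theorems of Cram\'er \cite{Cra36} and Hudson \cite{Hud74}. Our contribution is to apply such a bound in the \emph{input mean}, uniformly in the output variable $t$.

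\emph{The inequality.} Proposition \ref{prop:ineq} is the usual positive-definiteness argument for quasi-free maps \cite{DVV77,HW01}. We claim no novelty for it, and have written it out so that the proof is complete.

\emph{The dilation.} Completing a symplectic embedding to a symplectic transformation is the common strategy of \cite{CEGH08,Ser17,DJS25}. In \cite{DJS25} the embedding is built from the normal form of a skew-symmetric matrix and an auxiliary trigonometric construction, with a separate compactness argument when $Y$ is singular. The single choice $B=M^{1/2}$ replaces these steps. Realizing a symmetric form and a skew form as the real and imaginary parts of one inner product is a familiar device from the one-particle structure of quasi-free states; see \cite{KW91}.

\end{document}
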